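\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\mc}{\mathcal C}
\newcommand{\poly}{\mathrm{poly}}

\title{Under ETH, Manipulating Nanson's and Baldwin's Rules\\ Is Superexponential in the Number of Candidates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A single voter can look for a manipulation of an election with $m$ candidates by trying all $m!$ votes. For STV there is a shortcut taking time $1.62^m$, although the problem is NP-hard. We prove that, under the Exponential Time Hypothesis (ETH), Nanson's and Baldwin's rules have no such shortcut. Deciding whether one unweighted voter can make a given candidate win needs time $(m!)^{\Omega(1)}$, so exhaustive search is optimal up to the constant in the exponent. This holds for every fixed number of manipulators, even when only two candidates can win. When the size of the coalition is part of the input, the lower bound under ETH rises to $2^{\Omega(m^2/\log m)}$, and we nearly match it with an algorithm taking time $2^{O(m^2\log m)}$. All bounds concern the worst case and omit factors polynomial in the number of voters. Ties are broken in a fixed order or in favour of the manipulators.
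\end{abstract}

\section{Introduction}

One aim of computational social choice is to find voting rules that are too expensive to manipulate \cite{btt}. The usual evidence is a proof of NP-hardness. However, this says little about how quickly the cost grows with the number $m$ of candidates. Must a manipulator search through all $m!$ votes? Does a coalition face a harder problem than an individual? STV shows why such questions matter. It is NP-hard for one voter to manipulate \cite{bo}, yet a manipulation can be found in time $1.62^m$ times a polynomial \cite{csl}. With 20 candidates, $1.62^m$ is below $16{,}000$, whereas $m!$ exceeds $10^{18}$.

Narodytska, Walsh and Xia \cite{nwx} proved that Nanson's and Baldwin's rules are also NP-hard for one voter to manipulate, and suggested that they are unusually resistant. Their results leave open whether there is an algorithm like the one for STV. Assuming the Exponential Time Hypothesis (ETH), and with the same tie-breaking conventions, we confirm their suggestion in the worst case in two ways. Firstly, one manipulator needs time $m^{\Omega(m)}$. Up to the constant in the exponent, no rule whose winner can be computed in polynomial time is harder for one voter to manipulate. Secondly, a coalition whose size is part of the input needs time $2^{\Omega(m^2/\log m)}$, and this is optimal up to logarithmic factors in the exponent. Both results use only polynomially many unweighted votes.

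\section{Preliminaries}

An election has a set $\mc$ of $m$ candidates. A \emph{vote} is a linear order on $\mc$, and a \emph{profile} is a list of votes. All votes are unweighted. For $S\subseteq\mc$ and $x\in S$, the \emph{Borda score of $x$ in $S$} is the number of members of $S$ ranked below $x$, summed over the votes. In the \emph{manipulation problem}, we are given the votes of $n$ non-manipulators, a number $k\ge1$ of manipulators in unary, and a candidate $p$. The question is whether some $k$ further votes make $p$ win. We write $[E]$ for $1$ if the statement $E$ holds and $0$ otherwise.

ETH states that, for some $\delta>0$, 3-SAT with $\nu$ variables cannot be solved in time $O(2^{\delta\nu})$ \cite{ipz}. A \emph{sparse system} is a set of $N$ equations $x+y+z=1$, each over three distinct $0/1$ variables, in which every variable occurs at most five times. Our reductions start from the following fact.

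\begin{lemma}\label{l:eth}
Under ETH, there is a $\delta>0$ such that solvability of sparse systems cannot be decided in time $O(2^{\delta N})$.
\end{lemma}
\begin{proof}
Under ETH, there is a $\delta'>0$ such that 3-colourability of graphs with $\nu$ vertices and maximum degree four cannot be decided in time $O(2^{\delta'\nu})$; see \cite{cygan}. Given such a graph, write $x_{v,1}+x_{v,2}+x_{v,3}=1$ for each vertex $v$, and $x_{v,c}+x_{w,c}+y_{vw,c}=1$ for each edge $vw$ and colour $c$. This is a sparse system with at most $7\nu$ equations. It is solvable exactly when the graph is 3-colourable.
\end{proof}

\section{Nanson's and Baldwin's Rules}

Both rules work in rounds, and compute Borda scores in the set $S$ of surviving candidates. Baldwin's rule \cite{baldwin} removes one candidate of least score. Nanson's rule \cite{nanson} removes every candidate whose score is strictly below the average, and chooses the winner by tie-breaking if all scores are equal. Under either rule, a candidate who beats every other survivor by a pairwise majority goes on to win.

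As in \cite{nwx}, ties are broken by a fixed priority order on the candidates, or in favour of the manipulators. Our results hold under both conventions. With a fixed order, Baldwin's rule removes the tied candidate of lowest priority, and a reduction can assign priorities by naming the candidates.

We describe the non-manipulators by an antisymmetric integer matrix $M$, using the device of McGarvey \cite{mcgarvey} on which \cite{nwx} also relies. Whenever $M(x,y)>0$, we take $M(x,y)$ copies of the two votes $x\succ y\succ R$ and $\mathrm{rev}(R)\succ x\succ y$, where $R$ is any order on the other candidates. If $x,y\in S$, such a pair gives $x$ one point more than the average and $y$ one point less. In every other case it gives a candidate exactly the average. So the non-manipulators' score for $x$ in $S$ exceeds their average by
\[
M(x,S)=\sum_{y\in S}M(x,y).
\]
We call this the \emph{base} of $x$. The bases in $S$ sum to zero. Let $r(x,S)$ be the Borda score of $x$ in $S$ from the manipulators, and call $M(x,S)+r(x,S)$ the \emph{total} of $x$. Then Baldwin's rule removes a candidate of least total, and Nanson's rule removes those whose total is less than
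\[
\theta(S)=\lceil k(|S|-1)/2\rceil .
\]
Both $r(x,S)$ and $\theta(S)$ lie in $[0,km)$. If $M(x,y)\ge k$, then $x$ beats $y$ however the manipulators vote.

\section{Manipulation by One Voter}

We begin with one manipulator, although the proof covers any fixed number. Borda can be manipulated in polynomial time by one voter \cite{btt}, and in time $2^{O(m)}\poly(n)$ by any fixed number of voters \cite{yg}. Under ETH, no bound of this form survives the addition of elimination rounds.

\begin{theorem}\label{t:one}
Assume ETH. There is an $\varepsilon>0$ such that, for every fixed $k\ge1$, manipulation by $k$ voters cannot be decided in time $m^{\varepsilon m}\poly(n)$ for either Baldwin's or Nanson's rule. This holds even when $n$ is polynomial in $m$ and at most two candidates can be made to win.
\end{theorem}

To prove this, we must fit $N$ equations into $O(N/\log N)$ candidates. The obstacle is that the set of survivors carries only $m$ bits from one round to the next. We overcome it by using the manipulator's vote as a memory. The order of elimination spells out a table of values twice, once by rows and once by columns. The top of the vote forces the two versions to agree.

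We express this through a problem that we call \textsc{double ordering}. An instance has nonempty sets $Z$ of \emph{items} and $G$ of \emph{guards}, and integers $b(g)$ and $a(g,z)$ for $g\in G$ and $z\in Z$. The \emph{deadline} of $g$ at a set $Y\subseteq Z$ is
\[
d(g,Y)=b(g)+\sum_{z\in Y}a(g,z).
\]
Given $k$ rankings of $G$, let $\pi(g)$ be the average position of $g$, where the top position is $1$. A \emph{$k$-solution} consists of $k$ rankings of $G$ and an ordering of $Z$ such that $\pi(g)\le d(g,Y)$ for every guard $g$ and every proper prefix $Y$ of the ordering. The empty prefix counts as proper.

Each item and each position can be used only once. The next lemma lets us represent arbitrary values without repetition.

\begin{lemma}\label{l:hall}
Let $F$ be a field whose size $u$ is a power of two. There are functions $f_1,\dots,f_{u^2/4}\colon F^2\to F$, computable in time $\poly(u)$, with the following property. For all $\beta_1,\dots,\beta_{u^2/4}\in F$, there are distinct points $z_i\in F^2$ with $f_i(z_i)=\beta_i$ for all $i$.
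\end{lemma}
\begin{proof}
Choose distinct pairs $(s_i,t_i)\in F^2$ and put $f_i(x,y)=y+s_ix^2+t_ix$. Each set $f_i^{-1}(\beta_i)$ has $u$ points, and any two of these sets share at most two points. Take $j\ge1$ of them, with union $U$, and let $c_z$ count those containing $z$. By Cauchy--Schwarz,
\[
(ju)^2=\Big(\sum_z c_z\Big)^2\le |U|\sum_z c_z^2\le |U|\,(ju+2j^2).
\]
Since $u+2j\le u+u^2/2\le u^2$, we get $|U|\ge j$. Hall's theorem gives the points $z_i$.
\end{proof}

\begin{lemma}\label{l:order}
From a sparse system with $N$ equations, we can construct in polynomial time an instance of \textsc{double ordering} with $\Theta(N/\log N)$ items and guards, and integers of absolute value at most $\poly(N)$. For every $k\ge1$, it has a $k$-solution if and only if the system is solvable.
\end{lemma}
\begin{proof}
Let $u=2^\ell$ and $q=u^4/4$, where $\ell\ge4$ is least such that $q^2\ell\ge400N$. Then $\ell=\Theta(\log N)$ and $q^2=\Theta(N/\log N)$.

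\medskip\noindent\emph{The table.}
Take a $q\times q$ table, and call its rows and columns \emph{lines}. Every fourth column is a \emph{data column}, and its cells are \emph{data cells}. Spread the at most $3N$ variables evenly over the rows. The variables of one row then have at most $15N/q+5$ occurrences.

We assign the equations one by one to data columns. Each occurrence is placed in the row of its variable and the column of its equation. Call a cell crowded if it already holds at least $\ell-2\ge\ell/2$ occurrences. The rows of an equation's three variables contain at most
\[
\frac{3(15N/q+5)}{\ell/2}\le0.225q+7.5<q/4
\]
crowded cells, so we can choose a data column that avoids them all. Hence no cell receives more than $\ell$ occurrences.

The \emph{content} of a data cell is a string of $\ell$ bits, in which each occurrence in the cell has its own bit. A row tests that consecutive occurrences of each of its variables have equal bits. A column tests that the three bits of each of its equations sum to one. So a line has at most $q\ell$ tests. Each has the form $E=0$, where $E$ is an integer affine function of the bits with $|E|\le2$. Now $E_0=\dots=E_{\ell-1}=0$ is equivalent to $\sum_j3^jE_j=0$, since the first nonzero $E_j$ would not be divisible by $3$. Combining the tests in this way leaves at most $q$ per line, with coefficients bounded by $\poly(N)$.

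\medskip\noindent\emph{Words and addresses.}
Cut the rows into \emph{blocks} of $u^2$ consecutive cells. Number all the blocks from $0$, and let $\kappa_c$ be the number of the block containing cell $c$. Every cell $c$ will hold a \emph{word} $w_c\in\{1,\dots,u^2\}$, and its \emph{address} is $\kappa_cu^2+w_c$. Identify contents with the field $F$ of size $u$, and words with $F^2$. If $c$ is the $i$th data cell of its block, we define its content to be $f_i(w_c)$, with $f_i$ from Lemma~\ref{l:hall}. Each test now says that a sum $\sum_c\varphi_c(w_c)$ over one line equals a constant, for known integer functions $\varphi_c$.

Any table of words that passes all tests gives a solution of the system. Conversely, take the contents given by a solution. By Lemma~\ref{l:hall}, the data cells of each block can be given distinct words with these contents. Give the remaining words to the other cells of the block. The resulting table passes all tests, and its addresses form a permutation of $1,\dots,q^2$.

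\medskip\noindent\emph{Items.}
A \emph{switch} $\sigma$ is a pair of items $\sigma^+,\sigma^-$. For $Y\subseteq Z$ put $o_\sigma=[\sigma^+\in Y]-[\sigma^-\in Y]$, and call $\sigma$ \emph{open} if $o_\sigma=1$. There is one switch for each line. In addition there are $2q$ disjoint \emph{registers} $R_1,\dots,R_q,R'_1,\dots,R'_q$, each consisting of $u^4=4q$ switches. This makes $\Theta(q^2)$ items.

Apply Lemma~\ref{l:hall} a second time, to the field of size $u^2$. It gives functions $f'_1,\dots,f'_q$ from the switches of a register to words. Row $i$ \emph{reads} the word of cell $(i,j)$ as $f'_i(\sigma)$, where $\sigma$ is the open switch of $R_j$. Column $j$ reads it as $f'_j(\sigma)$, where $\sigma$ is the open switch of $R'_i$.

\medskip\noindent\emph{Guards for the tests.}
We impose three requirements on a prefix $Y$.
\begin{enumerate}
\item[(a)] Every switch has $o_\sigma\ge0$, and at most one line is open.
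\item[(b)] If a row is open, then each $R_j$ has exactly one open switch and each $R'_i$ has none. If a column is open, the two kinds of register exchange roles.
\item[(c)] If a line is open, then the words that it reads pass its tests.
\end{enumerate}
Given (a) and (b), the term $\varphi_c(w_c)$ read by row $i$ at $c=(i,j)$ equals $\sum_{\sigma\in R_j}\varphi_c(f'_i(\sigma))\,o_\sigma$, and similarly for columns. So the requirements amount to $O(q^2)$ inequalities $E(Y)\ge0$, where $E$ is an integer affine function of the indicator vector of $Y$. Those from (b) and (c) are required only when a particular line $\lambda$ is open. In these, replace $E$ by $E+B(1-o_\lambda)$, where $B=\poly(N)$ bounds $|E|$. For each resulting inequality $E\ge0$, create a guard with deadline $|G|\,(E(Y)+1)$. Here $|G|$ is the final number of guards. Whatever its average position, this guard meets its deadline exactly when $E(Y)\ge0$.

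\medskip\noindent\emph{Guards for the memory.}
For each cell $c=(i,j)$, put
\begin{align*}
\alpha_c(Y)&=\kappa_cu^2+\sum_{\sigma\in R_j}f'_i(\sigma)\,o_\sigma+\sum_{\sigma\in R'_i}f'_j(\sigma)\,o_\sigma,\\
\eta_c(Y)&=B'\,(1-o_{\mathrm{row}\,i}-o_{\mathrm{column}\,j}),
\end{align*}
where words are treated as integers and $B'=\poly(N)$ bounds $|G|+|\alpha_c|$. Create two guards $g_c$ and $\bar g_c$ with
\[
d(g_c,Y)=\alpha_c(Y)+\eta_c(Y),\qquad d(\bar g_c,Y)=2q^2+1-\alpha_c(Y)+\eta_c(Y).
\]
Suppose (a) and (b) hold. If a line through $c$ is open, then $\eta_c=0$ and $\alpha_c$ is the address of $c$ as read by that line. Otherwise both deadlines are at least $|G|$. This completes the construction.

\medskip
Suppose the system is solvable. Take a table that passes all tests and whose addresses form a permutation. If $c$ has address $\alpha$, rank $g_c$ in position $\alpha$ and $\bar g_c$ in position $2q^2+1-\alpha$. Put the other guards below these, and use this ranking $k$ times. To order the items, treat the lines in turn. For each line, open $q$ switches from which it reads its words, open the line, close the line, and close those $q$ switches. Each register is used once with each of $f'_1,\dots,f'_q$, so by Lemma~\ref{l:hall} no switch need be used twice. Finally, open and close each unused switch. Every prefix satisfies (a)--(c), and all deadlines are met.

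Conversely, take a $k$-solution. Every proper prefix satisfies (a)--(c). By (a), $\lambda^+$ precedes $\lambda^-$ for each line $\lambda$. So the prefix ending at $\lambda^+$ is proper, and $\lambda$ is open there. At these prefixes, the rows read a table $w$ that passes the row tests, and the columns read a table $w'$ that passes the column tests. The deadlines give
\[
\pi(g_c)\le\kappa_cu^2+\min(w_c,w'_c),\qquad
\pi(\bar g_c)\le2q^2+1-\kappa_cu^2-\max(w_c,w'_c).
\]
These $2q^2$ guards have distinct positions in each ranking. Therefore
\[
q^2(2q^2+1)\le\sum_c\big(\pi(g_c)+\pi(\bar g_c)\big)\le q^2(2q^2+1)-\sum_c|w_c-w'_c| .
\]
Hence $w=w'$. This table passes all tests, so the system is solvable.
\end{proof}

We now turn an instance of \textsc{double ordering} into an election. Items and guards become candidates. With $m$ the number of candidates in the election being built, put
\[
D=\max_g\Big(|b(g)|+\sum_z|a(g,z)|\Big),\qquad K=2k(D+m).
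\]
The quantities $km$, $k\,|a(g,z)+1|$ and $k\,\big|d(g,Y)-|S|\big|$ are all at most $K/2$. The manipulators' votes induce $k$ rankings of $G$, and for $S\supseteq G$ we have
\begin{equation}\label{e:points}
r(g,S)\le k\,(|S|-\pi(g)).
\end{equation}
The \emph{standard votes} for a $k$-solution put the guards on top in the given rankings, so that equality holds in \eqref{e:points}. They put the items at the bottom in the reverse of the given ordering.

\begin{lemma}\label{l:baldwin}
Given $k$ and an instance of \textsc{double ordering}, we can construct in time $\poly(|Z|,|G|,D,k)$ an election under Baldwin's rule with $|Z|+|G|+3$ candidates, in which $k$ manipulators can make $p$ win if and only if there is a $k$-solution. The winner is always $p$ or one other candidate $h$.
\end{lemma}
\begin{proof}
The candidates are $Z\cup G\cup\{p,e,h\}$, and the items have the lowest priority. Put $\Lambda=4mK$. For $g\in G$ and $z\in Z$, set
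\[
M(g,z)=-k(a(g,z)+1),\qquad M(e,z)=M(p,g)=M(p,h)=4K.
\]
We next choose $M(p,e)$, and then $M(x,h)$ for $x\in Z\cup G\cup\{e\}$, so that the following equations hold for $Y=\emptyset$ and $S=\mc$. All pairs not mentioned have entry zero.
\begin{align*}
M(z,S)&=-\Lambda, & M(g,S)&=-\Lambda+k(d(g,Y)-|S|),\\
M(p,S)&=-\Lambda+K, & M(e,S)&=-\Lambda+4K|Z\setminus Y|-2K.
\end{align*}
Removing an item preserves these equations. They therefore hold for every $Y\subseteq Z$ with $S=\mc\setminus Y$. In these sets all totals other than that of $h$ are negative, so the total of $h$ is positive.

We also have $M(h,x)\ge K$ for every $x\notin\{p,h\}$. Indeed, an item or guard has initial base at most $-\Lambda+K/2$, and its entries against candidates other than $h$ sum to at least $-mK/2-4K$. The candidate $e$ has initial base at most $-K$, and its entries against candidates other than $h$ are nonnegative.

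Consider a round with $S=\mc\setminus Y$ and $Y\ne Z$. The totals of $p$, $e$ and $h$ exceed those of the items, so an item or a guard is removed. If it is a guard, the base of $p$ falls to $-\Lambda-3K$. Every other base, apart from that of $h$, stays negative and at least $-\Lambda-K/2$. So $p$ is removed next, and then $h$ beats all other survivors and wins. In a round with $Y=Z$, the candidate $e$ has the unique least total. Once $e$ is gone, $p$ beats all other survivors and wins. Thus $p$ wins if the first $|Z|$ rounds remove items, and $h$ wins otherwise.

Suppose $p$ wins. Whenever an item is removed from $\mc\setminus Y$, every guard has total at least that of the item, and so at least $-\Lambda$. By \eqref{e:points}, $\pi(g)\le d(g,Y)$. The order of elimination therefore gives a $k$-solution. Conversely, cast the standard votes for a $k$-solution. In each of the first $|Z|$ rounds, the next item has total $-\Lambda$, the other items have more, and the guards have at least $-\Lambda$. The next item is removed each time, and $p$ wins.
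\end{proof}

\begin{lemma}\label{l:nanson}
Lemma~\ref{l:baldwin} also holds for Nanson's rule, with $2|Z|+|G|+3$ candidates.
\end{lemma}
\begin{proof}
Let $T=|Z|$ and $L=mK$. The candidates are $Z\cup G\cup\{p,h\}$ and \emph{clocks} $c_0,\dots,c_T$. Call $S$ \emph{regular} if $S=\mc\setminus(Y\cup\{c_0,\dots,c_{t-1}\})$ for some $Y\subseteq Z$ with $|Y|=t$. For $g\in G$, $z\in Z$, $t<T$ and $x\notin\{p,h\}$, set
\begin{gather*}
M(g,z)=-k(a(g,z)+1),\qquad M(z,c_t)=k,\qquad M(p,h)=L,\\
M(p,g)=M(p,c_t)=M(z,p)=M(h,x)=2L.
\end{gather*}
Choose $M(x,c_T)$ for $x\in Z\cup G\cup\{p\}$ so that, for $S=\mc$,
\[
M(z,S)=\theta(S)-1,\qquad M(g,S)=\theta(S)+k(d(g,Y)-|S|),\qquad M(p,S)=L .
\]
Removing an item and a clock $c_t$ with $t<T$ lowers $|S|$ by $2$ and $\theta(S)$ by $k$. It follows that these equations hold in every regular set. Finally, let $H$ be $km$ plus the sum of the absolute values of all entries so far, and set $M(c_{t+1},c_t)=(T-t)H$ for $t<T$. All pairs not mentioned have entry zero. While $h$ and at least two other candidates remain, the base of $h$ is at least $L$, so $h$ survives the round.

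Consider a regular set with $t<T$. The entries between clocks contribute $-(T-t)H$ to the base of $c_t$, and $H$ to the base of each later clock. So $c_t$ is the only clock removed. The candidate $p$ survives. An item $z$ is removed exactly when $r(z,S)=0$, which is true of at most one item. A guard $g$ survives exactly when
\begin{equation}\label{e:survive}
r(g,S)\ge k(|S|-d(g,Y)).
\end{equation}
If no item is removed, or some guard is removed, then $p$ has base at most $-L$ in the next round. In that case $p$ is removed and $h$ wins. Otherwise the next set is regular.

The regular set with $t=T$ is $G\cup\{p,h,c_T\}$. As bases sum to zero, $c_T$ has base at most $-2L+mK/2\le-L$ and is removed. Then $p$ beats all other survivors and wins.

So $p$ wins exactly when each of the first $T$ rounds removes an item and no guard. If this happens, \eqref{e:points} and \eqref{e:survive} give a $k$-solution. Conversely, under the standard votes for a $k$-solution, the next item always has $r(z,S)=0$ and every guard satisfies \eqref{e:survive}.
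\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:one}]
Lemmas~\ref{l:order}--\ref{l:nanson} reduce a sparse system in polynomial time to a manipulation problem with $m=\Theta(N/\log N)$ and $n\le\poly(N)$. Thus $m^m=2^{O(N)}$, with a constant that does not depend on $k$. For small enough $\varepsilon$, an algorithm with the stated running time contradicts Lemma~\ref{l:eth}.
\end{proof}

\section{Manipulation by a Coalition}

We next let the number of manipulators grow. Borda can be manipulated in time $k^{2m}$ times a polynomial \cite{yg}, so the exponent is $O(m\log m)$ for coalitions of polynomial size. Elimination makes it almost quadratic. The reason is that Borda constrains only $m$ scores, whereas successive rounds can prescribe the coalition's vote count on every pair from a set of $\Omega(m)$ candidates.

\begin{theorem}\label{t:many}
Assume ETH. There is an $\varepsilon>0$ such that, with $k$ part of the input, manipulation cannot be decided in time $2^{\varepsilon m^2/\log m}\poly(n,k)$ for either Baldwin's or Nanson's rule. This holds even when $k=O(m^2)$ and $n$ is polynomial in $m$.
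\end{theorem}

The proof passes through two problems. In \textsc{intersection pattern}, we are given $k$ and a symmetric $s\times s$ integer matrix $\Gamma$. We ask for subsets $P_1,\dots,P_s$ of a set of $k$ elements with $|P_i\cap P_j|=\Gamma_{ij}$ for all $i,j$. In \textsc{pairwise counts}, we are given $k$, a set $X$, and nonnegative integers $Q(x,y)$ with $Q(x,y)+Q(y,x)=k$ for distinct $x,y\in X$. We ask for $k$ votes on $X$ such that, for each pair, exactly $Q(x,y)$ of them prefer $x$ to $y$.

\begin{lemma}\label{l:pattern}
A sparse system with $N$ equations reduces in polynomial time to an instance of \textsc{intersection pattern} with $k=O(N)$ and $\sqrt N\le s=O(\sqrt{N\log N})$.
\end{lemma}
\begin{proof}
We first restate the system as a covering problem. An equation shares a variable with at most $12$ others. Colour the equations with $13$ colours so that those sharing a variable have different colours. Let $q=\lceil\sqrt N\rceil$. Create $q$ rows and $q$ columns of each colour, again called lines. A \emph{crossing} is a pair of a row and a column. Place each equation at its own crossing of a row and a column of its colour.

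A \emph{tile} consists of some lines, and \emph{covers} a crossing if it contains both the row and the column. Each variable has a tile, made of the rows and columns of its equations. A crossing of two lines of the same colour is covered just by the variables of the equation placed there, if there is one. We give it \emph{demand} $1$ if it holds an equation and $0$ otherwise. If a crossing of lines of different colours is covered by $t$ variables, we give it demand $t$. We also add $t$ spare tiles, each consisting only of that row and column. Spare tiles can make up any shortfall at these crossings. Hence the system is solvable if and only if some selection of tiles meets every demand exactly.

There are $O(N)$ tiles, and each line is in at most $15q$ of them. A tile has at most ten lines, so it shares a line with $O(q)$ other tiles. Greedily divide the tiles into $O(q)$ classes so that tiles in one class share no line. Split these into classes of size at most $w=\lceil\sqrt{N/\log N}\rceil$. There are now $O(q+N/w)=O(\sqrt{N\log N})$ classes.

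A line is of one of $26$ kinds, according to its colour and whether it is a row or a column. A tile has at most one line of each kind. Give each tile a binary \emph{label} with one field per kind. The field holds the index in $\{1,\dots,q\}$ of the tile's line of that kind, or $0$ if there is none. Labels have $O(\log N)$ bits.

The ground set has two elements for each tile, a first and a second. Let $A_i$ contain the elements of the tiles in class $i$. Let $B_j$ contain those of the tiles that come $j$th in their class. Let $U_b$ contain those of the tiles whose label has a $1$ in position $b$. The \emph{frame} consists of all the sets $A_i$, $B_j$, $U_b$ and $U_b\cap B_j$. It has $O(\sqrt{N\log N})$ members. The instance asks for one set for each member of the frame, and one set $H_\lambda$ for each line $\lambda$, with the following intersection sizes.
\begin{enumerate}
\item[(i)] Two members of the frame, possibly equal, have their actual intersection size.
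\item[(ii)] For $F$ in the frame, $|H_\lambda\cap F|$ is the number of tiles containing $\lambda$ whose elements lie in $F$.
\item[(iii)] If $\lambda,\lambda'$ are both rows or both columns, possibly equal, then $|H_\lambda\cap H_{\lambda'}|$ is the number of tiles containing both.
\item[(iv)] For a row $\lambda$ and a column $\lambda'$, $|H_\lambda\cap H_{\lambda'}|$ is the demand of their crossing.
\end{enumerate}

Suppose a selection meets the demands. Use the frame itself, and let $H_\lambda$ take one element from each tile containing $\lambda$. A row always takes the first element. A column takes the first element of a selected tile and the second of an unselected tile. Then (i)--(iv) hold.

Conversely, take any sets with these intersection sizes. The sets standing for the $A_i$ are disjoint and their sizes sum to $k$, so they partition the ground set. The same holds for the $B_j$. The two partitions have the correct intersection sizes. After renaming elements, we may therefore assume that they are the $A_i$ and $B_j$ themselves. Each $A_i\cap B_j$ is empty or consists of the two elements of one tile. The set standing for $U_b\cap B_j$ lies in $B_j$, and meets each $A_i$ in $0$ or $2$ elements as prescribed. So it equals $U_b\cap B_j$. The set standing for $U_b$ contains all of these and has the right size, so it equals $U_b$.

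Now fix a line $\lambda$, and let $b$ range over the field of its kind. By (ii), $H_\lambda$ lies inside $U_b$ if the index of $\lambda$ has a $1$ in that position, and avoids $U_b$ otherwise. So $H_\lambda$ uses only elements of tiles containing $\lambda$. A class has at most one such tile. By (ii) with $F=A_i$, the set $H_\lambda$ takes exactly one element from each of them. By (iii), all rows of a tile take the same element, and so do all its columns. Select a tile when its rows and its columns take the same element. By (iv), this selection meets every demand.
\end{proof}

The next step uses the encoding with which Maksimenko \cite{maks} embeds the Boolean quadric polytope as a face of the linear ordering polytope. We include a proof for completeness.

\begin{lemma}\label{l:counts}
\textsc{intersection pattern} reduces in polynomial time to \textsc{pairwise counts} with $|X|=2s$ and the same $k$.
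\end{lemma}
\begin{proof}
Let $X=\{u_1,v_1,\dots,u_s,v_s\}$. Put $Q(u_i,v_i)=\Gamma_{ii}$ and, for $i<j$,
\begin{align*}
Q(u_i,v_j)&=k, & Q(u_j,u_i)&=\Gamma_{jj}-\Gamma_{ij},\\
Q(v_j,v_i)&=\Gamma_{ii}-\Gamma_{ij}, & Q(u_j,v_i)&=\Gamma_{ii}+\Gamma_{jj}-\Gamma_{ij}.
\end{align*}
If one of these numbers is outside $[0,k]$, the sets cannot exist and we reject at once.

Given sets $P_i$, form one vote for each element, in three parts. It first lists $u_i$ for each set containing the element. It then lists $v_i\succ u_i$ for each other set. It ends with $v_i$ for each set containing the element. Indices increase within each part. For $i<j$, the vote restricts to
\[
v_iu_iv_ju_j,\qquad u_iv_ju_jv_i,\qquad u_jv_iu_iv_j,\qquad u_iu_jv_iv_j
\]
when the element lies in neither set, only $P_i$, only $P_j$, or both, respectively. So these votes have the counts $Q$.

Conversely, take votes with the counts $Q$, and let $P_i$ be the set of voters with $u_i\succ v_i$. Then $|P_i|=\Gamma_{ii}$. For $i<j$, transitivity gives
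\[
[u_j\succ v_i]\le[u_j\succ u_i]+[u_i\succ v_i],\qquad
[u_j\succ v_i]\le[u_j\succ v_j]+[v_j\succ v_i]
\]
in every vote. Both become equalities when summed over the votes, so both are equalities in each vote. Hence every voter in $P_i\cup P_j$ has $u_j\succ v_i$. Every other voter has $v_i\succ u_i\succ v_j\succ u_j$. Thus $|P_i\cup P_j|=Q(u_j,v_i)$, which gives $|P_i\cap P_j|=\Gamma_{ij}$.
\end{proof}

\begin{lemma}\label{l:pin}
For both Baldwin's and Nanson's rule, \textsc{pairwise counts} reduces in time $\poly(|X|,k)$ to manipulation by $k$ voters with $3|X|+3$ candidates.
\end{lemma}
\begin{proof}
Let $X=\{x_1,\dots,x_t\}$ and $X_i=\{x_i,\dots,x_t\}$. We add clocks $c_i$ and $c'_i$, which have the lowest priority, and two candidates $h$ and $p$. The intended order of elimination, or \emph{schedule}, is
\[
(y_1,\dots,y_m)=(c_1,c'_1,x_1,\ \dots,\ c_t,c'_t,x_t,\ c_{t+1},h,p).
\]
Put $S_j=\{y_j,\dots,y_m\}$. We are free to prescribe an integer base $\mu_j(x)$ for every $j$ and $x\in S_j$, provided that the bases sum to zero for each $j$. To see this, set
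\begin{equation}\label{e:program}
M(x,y_j)=\mu_j(x)-\mu_{j+1}(x)\qquad(x\in S_{j+1}).
\end{equation}
Backward induction on $j$ gives $M(x,S_j)=\mu_j(x)$, first for $x\in S_{j+1}$, and then for $y_j$ because both sides sum to zero.

Call round $j$ a \emph{check} if $y_j=c_i$ with $i\le t$. For this round and $x\in X_i$, put
\[
\rho_i(x)=k\,|S_j\setminus X_i|+\sum_{y\in X_i\setminus\{x\}}Q(x,y).
\]
In this proof let $K=km$, so that $0\le\rho_i(x)<K$. Put $\tau_j=-10K$ for Baldwin's rule and $\tau_j=\theta(S_j)$ for Nanson's rule. For $j\le m-2$ and $x\in S_j\setminus\{y_j,h\}$, prescribe
\[
\mu_j(x)=\begin{cases}
\tau_j-\rho_i(x)&\text{if $y_j=c_i$ and $x\in X$,}\\
\tau_j+7K&\text{if $y_j\in X$ and $x=p$,}\\
\tau_j+K&\text{otherwise.}
\end{cases}
\]
For Baldwin's rule, put $\mu_j(y_j)=\tau_j$ and choose $\mu_j(h)$ to make the sum zero. Then $\mu_j(h)>0$. For Nanson's rule, put $\mu_j(h)=mK$ and choose $\mu_j(y_j)$ to make the sum zero. Then $\mu_j(y_j)\le-K$. For both rules, finish with $\mu_{m-1}(p)=K$, $\mu_{m-1}(h)=-K$ and $\mu_m(p)=0$.

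If round $j$ starts from $S_j$ and is not a check, exactly $y_j$ is removed. At a check, Baldwin's rule removes $c_i$ or a member of $X_i$. Nanson's rule removes $c_i$ together with every $x\in X_i$ that has $r(x,S_j)<\rho_i(x)$.

We claim that $p$ loses if a check removes some $x\in X$. By \eqref{e:program}, $M(p,x)\ge6K$. Under Nanson's rule, the next set is $S_{j+1}$ without some members of $X$. Since $y_{j+1}$ is a clock, $p$ has base at most $\tau_{j+1}+K-6K<-4K$ there, and is removed. Under Baldwin's rule, every candidate $y\notin\{p,h\}$ has all its prescribed bases in $[-11K,-9K]$. So \eqref{e:program} gives $|M(y,x)|\le2K$. Once $x$ is gone, these candidates have bases in $[-13K,-7K]$, the base of $p$ is $-15K$, and the base of $h$ is positive. Again $p$ is removed. It follows that $p$ wins exactly when the schedule is followed.

Suppose it is followed. Then $r(x,S_j)\ge\rho_i(x)$ at each check, for all $x\in X_i$. For Baldwin's rule, this is because the total of $x$ is at least that of $c_i$, which is at least $\tau_j$. Candidates outside $X_i$ account for at most $k|S_j\setminus X_i|$ of these points. Hence
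\[
r(x,X_i)\ge\sum_{y\in X_i\setminus\{x\}}Q(x,y).
\]
Both sides sum to $k\binom{|X_i|}{2}$ over $x\in X_i$, so equality holds for every $x$. Subtract the equalities for $i$ and $i+1$. For each $x\in X_{i+1}$, this shows that exactly $Q(x,x_i)$ manipulators prefer $x$ to $x_i$. So their votes have the counts $Q$.

Conversely, take votes on $X$ with the counts $Q$. Append the other candidates below $X$, in the reverse of the schedule. At each check, $c_i$ and all members of $X_i$ have total $\tau_j$ under Baldwin's rule, and the tie removes $c_i$. Under Nanson's rule, all members of $X_i$ have total $\theta(S_j)$ and survive. So the schedule is followed and $p$ wins.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:many}]
Lemmas~\ref{l:pattern}--\ref{l:pin} reduce a sparse system in polynomial time to a manipulation problem with $\sqrt N\le m=O(\sqrt{N\log N})$, $k=O(N)$ and $n\le\poly(N)$. Then $m^2/\log m=O(N)$, and the theorem follows from Lemma~\ref{l:eth}.
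\end{proof}

\section{Exact Methods}

Standard methods show that Theorem~\ref{t:one} is tight and that Theorem~\ref{t:many} is nearly so. We use a result of Eisenbrand and Weismantel \cite{ew}. Let $A$ be an integer matrix with $d$ rows, $\nu$ columns and entries of absolute value at most $\Delta$, and let $b$ be a nonzero integer vector. Then one can decide in time $O(d\Delta)^d\,\|b\|_1\,\nu$ whether $Ax=b$ has a nonnegative integer solution.

\begin{theorem}
For Baldwin's and Nanson's rules, manipulation by $k$ voters can be decided in time $m^{O(m\min(k,m))}\poly(n,k)$.
\end{theorem}
\begin{proof}
A \emph{history} records the round, if any, in which each candidate is removed. There are at most $m^m$ histories, and we consider each one that ends with $p$ winning. If $k\le m$, we test it against all $(m!)^k$ choices of votes. Otherwise, introduce a variable for each of the $m!$ votes, counting the manipulators who cast it. These variables must sum to $k$. The history imposes at most $m^2$ linear inequalities, one for each round and survivor. Their coefficients are integers of absolute value at most $m$, and their right-hand sides are bounded by $\poly(m,n,k)$. After adding slack variables, the result quoted above solves this system in time $m^{O(m^2)}\poly(n,k)$.
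\end{proof}

\section{Other Related Work}

Davies et al.\ \cite{dknwx} give an extended account of the NP-hardness results in \cite{nwx}. Davies, Narodytska and Walsh \cite{dnw} prove NP-hardness for other elimination rules, including that of Coombs. Betzler, Niedermeier and Woeginger \cite{bnw} asked whether two voters can manipulate Borda in substantially less than $m!$ time, and Yang and Guo \cite{yg} showed that they can. Boehmer, Bredereck and Peters \cite{bbp} decide in time $2^m\poly(m,n)$ whether some way of breaking ties elects a given candidate under Baldwin's rule. By Theorem~\ref{t:one}, choosing a vote is harder than choosing how to break ties, assuming ETH. Knop, Kouteck\'y and Mnich \cite{kkm} give bribery algorithms for many rules whose running time is exponential in a polynomial in $m$.

Lower bounds of the form $2^{\Omega(m\log m)}$ were developed by Lokshtanov, Marx and Saurabh \cite{lms}. Our packing of logarithmically many bits into one object follows the grouping idea that Cygan et al.\ \cite{cygan} use for graph embedding problems. Knop, Pilipczuk and Wrochna \cite{kpw} similarly compress many equations into fewer in their lower bound for integer programming. Chv\'atal \cite{chvatal} proved that recognising intersection patterns is NP-complete.

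\section{Conclusions}

Under ETH, the worst-case time for one voter, or any fixed number of voters, to manipulate Nanson's or Baldwin's rule is $m^{\Theta(m)}$, up to factors polynomial in the number of votes. This separates both rules from STV and Borda. For coalitions of unrestricted size, the time is $2^{m^{2\pm o(1)}}$. The constants in our lower bounds are small, and we make no claim about small or typical elections.

Several questions remain. Our bounds for coalitions differ by a factor of $\log^2m$ in the exponent. Which is correct? When $k$ grows but stays below $m$, is time $m^{\Omega(km)}$ necessary? Finally, elimination with plurality scores can be manipulated by one voter in time $2^{O(m)}$, and under ETH elimination with Borda scores cannot. Where do the other scoring rules lie?

\begin{thebibliography}{99}\small
\bibitem{baldwin} J.~M. Baldwin. The technique of the Nanson preferential majority system of election. \emph{Proc.\ Royal Society of Victoria}, 39, 1926.
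\bibitem{bo} J.~Bartholdi and J.~Orlin. Single transferable vote resists strategic voting. \emph{Social Choice and Welfare}, 8(4), 1991.
\bibitem{btt} J.~Bartholdi, C.~Tovey and M.~Trick. The computational difficulty of manipulating an election. \emph{Social Choice and Welfare}, 6(3), 1989.
\bibitem{bnw} N.~Betzler, R.~Niedermeier and G.~Woeginger. Unweighted coalitional manipulation under the Borda rule is NP-hard. In \emph{IJCAI}, 2011.
\bibitem{bbp} N.~Boehmer, R.~Bredereck and D.~Peters. Rank aggregation using scoring rules. In \emph{AAAI}, 2023.
\bibitem{chvatal} V.~Chv\'atal. Recognizing intersection patterns. \emph{Annals of Discrete Mathematics}, 8, 1980.
\bibitem{csl} V.~Conitzer, T.~Sandholm and J.~Lang. When are elections with few candidates hard to manipulate? \emph{J.\ ACM}, 54(3), 2007.
\bibitem{cygan} M.~Cygan, F.~Fomin, A.~Golovnev, A.~Kulikov, I.~Mihajlin, J.~Pachocki and A.~Soca{\l}a. Tight lower bounds on graph embedding problems. \emph{J.\ ACM}, 64(3), 2017.
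\bibitem{dknwx} J.~Davies, G.~Katsirelos, N.~Narodytska, T.~Walsh and L.~Xia. Complexity of and algorithms for the manipulation of Borda, Nanson's and Baldwin's voting rules. \emph{Artificial Intelligence}, 217, 2014.
\bibitem{dnw} J.~Davies, N.~Narodytska and T.~Walsh. Eliminating the weakest link: Making manipulation intractable? In \emph{AAAI}, 2012.
\bibitem{ew} F.~Eisenbrand and R.~Weismantel. Proximity results and faster algorithms for integer programming using the Steinitz lemma. In \emph{SODA}, 2018. Theorem~2 of arXiv:1707.00481.
\bibitem{ipz} R.~Impagliazzo, R.~Paturi and F.~Zane. Which problems have strongly exponential complexity? \emph{J.\ Computer and System Sciences}, 63(4), 2001.
\bibitem{kkm} D.~Knop, M.~Kouteck\'y and M.~Mnich. Voting and bribing in single-exponential time. In \emph{STACS}, 2017.
\bibitem{kpw} D.~Knop, M.~Pilipczuk and M.~Wrochna. Tight complexity lower bounds for integer linear programming with few constraints. In \emph{STACS}, 2019.
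\bibitem{lms} D.~Lokshtanov, D.~Marx and S.~Saurabh. Slightly superexponential parameterized problems. \emph{SIAM J.\ Computing}, 47(3), 2018.
\bibitem{maks} A.~N. Maksimenko. Boolean quadric polytopes are faces of linear ordering polytopes. arXiv:1704.06170, 2017.
\bibitem{mcgarvey} D.~McGarvey. A theorem on the construction of voting paradoxes. \emph{Econometrica}, 21(4), 1953.
\bibitem{nanson} E.~J. Nanson. Methods of election. \emph{Trans.\ and Proc.\ Royal Society of Victoria}, 19, 1882.
\bibitem{nwx} N.~Narodytska, T.~Walsh and L.~Xia. Manipulation of Nanson's and Baldwin's rules. In \emph{AAAI}, 2011. arXiv:1106.5312.
\bibitem{yg} Y.~Yang and J.~Guo. Exact algorithms for weighted and unweighted Borda manipulation problems. In \emph{AAMAS}, 2013. arXiv:1304.3145.
\end{thebibliography}

\end{document}
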